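\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\GA}{G_{\mathrm{A}}}
\newcommand{\GP}{G_{\mathrm{P}}}
\newcommand{\JA}{J_{\mathrm{A}}}
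\newcommand{\JP}{J_{\mathrm{P}}}
\newcommand{\Hm}{H_{\mathrm{m}}}
\newcommand{\Hv}{H_{\mathrm{v}}}

\title{Optimal demand response contracting with linear energy\\ value and cost: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A\"id, Possama\"i and Touzi determined the optimal contract between an electricity producer and a consumer whose hidden efforts act on the mean and on the volatility of his consumption. With exponential utilities, and with constant marginal value of energy and marginal costs of energy and volatility, it is a rebate contract with deterministic prices. The proofs we know of first represent an arbitrary contract by a backward stochastic differential equation, of first or second order, and then solve a stochastic control problem.

We prove this result, in the same model and against the same class of path--dependent contracts, without either step. Because the consumer does not gain from slightly lowering his effort, he would accept a certain explicit insurance. Once this insurance is added to his gain, H\"older's inequality bounds the producer's utility, and the rebate contract attains the bound. The argument needs no martingale representation, no dynamic programming and no partial differential equation. It also covers the case where the upper bound on effort is binding.
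\end{abstract}

\section{Introduction}

A demand response contract pays an electricity consumer to lower his consumption during a price event. The producer who offers it cares about the size of the reduction, and also about its regularity, since following an erratic load is expensive. She reads the meter, but she cannot tell which part of the reading is due to effort and which part to chance. The design of the contract is therefore a problem of moral hazard.

A\"id, Possama\"i and Touzi (2022) \cite{APT} model this situation as a continuous--time Principal--Agent problem with exponential utilities, in which the Agent controls the drift and the volatility of his consumption. Their main result solves the second--best problem when the marginal value of energy and the marginal costs of energy and volatility are constant. Among all sufficiently integrable functionals of the consumption path, an optimal one consists of a fixed payment, a rebate on the energy saved relative to the initial consumption, and a charge on the quadratic variation. Both prices are deterministic and come from a scalar minimisation.

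It is easy to compute what this contract yields. The difficulty is to show that no other contract yields more. In \cite{APT} this is delegated to the reduction theorem of Cvitani\'c, Possama\"i and Touzi (2018) \cite{CPT18}, which rests on second--order backward stochastic differential equations (2BSDEs). The reduced problem is then solved through its Hamilton--Jacobi--Bellman (HJB) equation.

\medskip
We give a direct proof of this result. By H\"older's inequality, the certainty equivalents of the two parties add up to at most the certainty equivalent of their total gain, and the contract cancels in the total gain. Taken alone, this gives the first--best value, because it ignores that effort requires the consumer to bear risk. We record that requirement in one inequality. If the consumer finds it optimal to make some effort, then he is exposed to the noise in his consumption, and would pay for insurance against it. A first--order condition gives a premium that he would accept, \emph{in terms of his effort only}. We add this fictitious insurance to his gain before applying H\"older's inequality. The contract still cancels, and for a suitable amount of insurance the bound is exactly the second--best value.

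The stochastic tools are It\^o's formula and Girsanov's theorem with bounded integrands. We allow any upper bound on the effort, and we check that the optimal payment rate is Lipschitz in time, which gives a meaning to the price of energy. The proof relies on exponential utilities, and does not replace the general reduction theorems. On the way to their closed form, the authors of \cite{APT} characterise the value for non--linear energy value and cost as a viscosity solution of the HJB equation. We neither use nor reprove that auxiliary statement.

\medskip
Continuous--time contracting with exponential utilities goes back to Holmstr\"om and Milgrom (1987) \cite{HM} and Sch\"attler and Sung (1993) \cite{SS}, and the reduction through the Agent's continuation value to Sannikov (2008) \cite{San}. Contracts indexed on quadratic variation come from Cvitani\'c et al.\ (2017, 2018) \cite{CPT17,CPT18}. The simplest earlier route we know to the result of \cite{APT} is that of Chiusolo and Hubert (2024) \cite{CH}, whose Section~4.2 treats a demand response model of this kind. They let the Principal prescribe the quadratic variation, and so replace 2BSDEs by BSDEs, under a weak uniqueness assumption which ensures martingale representation. They also show that the reduction of \cite{CPT18} needs a duality assumption, which Chiusolo et al.\ (2026) \cite{CHPT} remove by enlarging the class of contracts. Huang and Touzi (2026) \cite{HT} start from the reduced problem and replace its HJB equation by a further BSDE. Ekren and Nadtochiy \cite{EN} obtain a reduction without martingale representation in discrete time, by dynamic programming.

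Several of our ingredients are borrowed. The idea that the upper bound needs only those deviations which preserve the quadratic variation is that of \cite{CH}. Martin and R\'eveillac (2018) \cite{MR} solve first--best problems by H\"older's inequality, whose equality case is the risk--sharing rule of Borch (1962) \cite{Borch}; see also Barrieu and El Karoui (2005) \cite{BEK}. Keeping only a first--order condition of the Agent is the approach of Holmstr\"om (1979) \cite{Hol}, in the one--sided form of Rogerson (1985) \cite{Rog}. Deriving such a condition from a Girsanov density is classical, see Cvitani\'c, Wan and Zhang (2009) \cite{CWZ}. The optimal contract is that of \cite{APT}, and our computation of the response to it is the usual one. What we add is the insurance inequality, Lemma~\ref{lem:insurance}, and the choice of insurance which makes H\"older's inequality sharp under moral hazard.

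Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the results and compares them with earlier work, and Section~\ref{sec:conclusion} closes the discussion. The proofs are in Appendix~\ref{app}.

\section{The model}\label{sec:model}

We use the model of \cite{APT} and most of its notation. A producer (she) serves a consumer (he) during a price event $[0,T]$. She commits at time $0$ to a payment, made at time $T$, which may depend on the whole consumption path. He then chooses his efforts, usage by usage, and she does not see them.

\subsection{The consumer}

Let $X$ be the canonical process on $\Omega:=C([0,T],\R)$, with filtration $\F=(\mathcal F_t)_{t\le T}$. Fix positive constants $(\mu_i)_{i\le N}$, $(\lambda_j,\sigma_j)_{j\le d}$, $A_{\max}$ and $\varepsilon\le1$. An effort is an $\F$--progressively measurable process $\nu=(\alpha,\beta)$ with values in $A\times B$, where $A:=\prod_{i\le N}[0,\mu_iA_{\max}]$ and $B:=[\varepsilon,1]^d$. Consumption starts from a given $X_0\in\R$ and follows
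\[
\drm X_t=-\alpha_t\cdot\one\,\drm t+\sigma(\beta_t)\cdot\drm W_t,
\qquad \sigma(b):=\big(\sigma_1\sqrt{b_1},\dots,\sigma_d\sqrt{b_d}\big),
\]
in the weak sense. To make this precise, put
\[
\bar\mu:=\mu\cdot\one,\qquad u_t:=\frac{\alpha_t\cdot\one}{\bar\mu}\in[0,A_{\max}],\qquad \Sigma_t:=|\sigma(\beta_t)|^2 .
\]
A \emph{response}, written $\PP^\nu$, is an effort $\nu$ together with a probability on $\Omega$ under which $X$ has the given initial value and
\begin{equation}\label{eq:M}
M:=X-X_0+\bar\mu\int_0^\cdot u_t\,\drm t\quad\text{is a martingale with}\quad \drm\langle M\rangle_t=\Sigma_t\,\drm t .
\end{equation}
The set of responses is $\Pc$. We do not assume that $\nu$ determines the probability. Effort has the running cost $c(\nu):=c_1(\alpha)+\frac12c_2(\beta)$, where
\[
c_1(a):=\frac12\sum_{i=1}^N\frac{a_i^2}{\mu_i},\qquad c_2(b):=\sum_{j=1}^d\frac{\sigma_j^2}{\lambda_j}\big(b_j^{-1}-1\big).
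\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
c_1(\alpha)\ge\tfrac12\bar\mu u^2,\quad\text{with equality if and only if }\alpha=\mu u .
\end{equation}

The consumer values energy at the rate $f(x)=\kappa x$ and has risk aversion $r>0$. Given an $\mathcal F_T$--measurable payment $\xi$, his gain and his criterion are
\[
\GA:=\xi+\int_0^T\big(f(X_t)-c(\nu_t)\big)\drm t,\qquad \JA(\xi,\PP^\nu):=\E^{\PP^\nu}\big[-\mathrm e^{-r\GA}\big].
\]
We write $V_{\rm A}(\xi)$ for the supremum of $\JA(\xi,\cdot)$ on $\Pc$, and $\Pc^\star(\xi)$ for the set of maximisers. His reservation utility is $R_0=-\mathrm e^{-rL_0}$, with $L_0\in\R$.

\subsection{The producer}

The producer has generation cost $g(x)=\theta x$, marginal cost of volatility $h>0$ and utility $U(x):=-\mathrm e^{-px}$, with $p>0$. Her gain and her criterion are\footnote{Quadratic variation is a functional of the path. For a deterministic Lipschitz $\pi$, we define $\int_0^T\pi\,\drm\langle X\rangle$ as the limit of $\sum_i\pi(t_i)(X_{t_{i+1}}-X_{t_i})^2$ along the dyadic partitions, and as $0$ when there is no finite limit. Under any response the $L^2$ error at level $n$ is $O(2^{-n/2})$, so the sums converge almost surely to the usual integral.}
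\[
\GP:=-\xi-\int_0^Tg(X_t)\,\drm t-\frac h2\langle X\rangle_T,\qquad \JP(\xi,\PP^\nu):=\E^{\PP^\nu}\big[U(\GP)\big].
\]
The set $\Cc$ of \emph{contracts} consists of all $\mathcal F_T$--measurable $\xi$ such that
\begin{equation}\label{eq:int}
\sup_{\PP^\nu\in\Pc}\E^{\PP^\nu}\big[\mathrm e^{-rm\xi}+\mathrm e^{pm\xi}\big]<\infty\quad\text{for some }m>1 .
\end{equation}
In the first--best problem she chooses the response, and in the second--best problem the response must be optimal for the consumer:
\begin{align*}
V^{\FB}&:=\sup\big\{\JP(\xi,\PP^\nu):\ \xi\in\Cc,\ \PP^\nu\in\Pc,\ \JA(\xi,\PP^\nu)\ge R_0\big\},\\
V^{\SB}&:=\sup\big\{\JP(\xi,\PP^\nu):\ \xi\in\Cc,\ \PP^\nu\in\Pc^\star(\xi),\ V_{\rm A}(\xi)\ge R_0\big\}.
\end{align*}

\subsection{Consumer's optimal response}

For payment rates $z,\gamma\in\R$, the consumer's Hamiltonian is $H(z,\gamma):=\Hm(z)+\Hv(\gamma)$, where
\[
\Hm(z):=-\min_{a\in A}\big\{z\,a\cdot\one+c_1(a)\big\},\qquad
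\Hv(\gamma):=-\frac12\min_{b\in B}\big\{c_2(b)-\gamma|\sigma(b)|^2\big\}.
\]
Both problems split into strictly convex problems in one variable. With $z^-:=\max(-z,0)$, their unique solutions are
\[
\widehat a(z):=\mu\,\widehat u(z),\quad\text{where }\widehat u(z):=z^-\wedge A_{\max},
\qquad\text{and}\qquad
\widehat b_j(\gamma):=\varepsilon\vee\big(1\wedge(\lambda_j\gamma^-)^{-1/2}\big).
\]
Put $\widehat\sigma:=\sigma\circ\widehat b$. The positive Lipschitz function $\frac12|\widehat\sigma|^2$ is everywhere a subgradient of the convex function $\Hv$. Hence it is its derivative, and $\Hv$ is strictly increasing.

\section{Main results}\label{sec:results}

All the results of this section concern the model of Section~\ref{sec:model}, in which $f$ and $g$ are linear. We set
\[
\delta:=\kappa-\theta,\qquad \rho:=\frac{rp}{r+p},\qquad k_t:=\delta(T-t),\qquad \bar z_t:=\frac p{r+p}\,k_t .
\]
Peak periods have $\delta<0$ and off--peak periods have $\delta\ge0$. The number $k_t$ is the joint exposure of the two parties to a consumption shock at time $t$, and $\bar z_t$ is the consumer's part of it under efficient risk--sharing.

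\subsection{First--best contract}

The first--best solution of \cite{APT} is not needed for the second--best one. We include it because its proof shows what H\"older's inequality gives on its own.

\begin{Proposition}[First--best contract]\label{prop:fb}
Let $m_{\FB}(t):=H(k_t,-h-\rho k_t^2)$. Then
\[
V^{\FB}=U\Big(\delta TX_0+\int_0^Tm_{\FB}(t)\,\drm t-L_0\Big).
\]
This value is attained by the effort $\nu_{\FB}(t):=\big(\widehat a(k_t),\widehat b(-h-\rho k_t^2)\big)$ and the contract
\[
\xi_{\FB}:=C_{\FB}+\frac{r\kappa+p\theta}{r+p}\int_0^T(X_0-X_t)\,\drm t-\frac12\,\frac{ph}{r+p}\langle X\rangle_T,
\]
where $C_{\FB}$ is the constant for which the consumer's utility equals $R_0$.
\end{Proposition}

\begin{proof} See Appendix~\ref{app:fb}. \end{proof}

\subsection{Second--best contract}

For $t\in[0,T]$ and $z\in\R$, define
\begin{align}
q_t(z)&:=h+rz^2+p(z-k_t)^2=h+\rho k_t^2+(r+p)(z-\bar z_t)^2,\label{eq:q}\\
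\Phi_t(z)&:=\bar\mu\big(\widehat u(z)+k_t\big)^2-2\Hv\big(-q_t(z)\big),\label{eq:Phi}\\
m_{\SB}(t)&:=\tfrac12\bar\mu k_t^2-\tfrac12\inf_{z\in\R}\Phi_t(z).\label{eq:m}
\end{align}
Thus $q_t(z)$ is the total unit cost of volatility when the consumer has exposure $z$ and the producer has the remainder. The following is the main result of \cite[Section~3.2]{APT}.

\begin{Proposition}[Second--best contract]\label{prop:sb}
Let $f(x)=\kappa x$ and $g(x)=\theta x$, with $\kappa,\theta\in\R$.

\smallskip\noindent
{\rm(i)} We have $V^{\SB}=U\big(v(0,X_0)-L_0\big)$, where $v(t,x):=\delta(T-t)x+\int_t^Tm_{\SB}(s)\,\drm s$.

\smallskip\noindent
{\rm(ii)} The function $\Phi_t$ has a unique minimiser $z_{\SB}(t)$. It lies between $k_t$ and $\bar z_t$, and is Lipschitz in $t$. We put $\gamma_{\SB}(t):=-q_t\big(z_{\SB}(t)\big)$.

\smallskip\noindent
{\rm(iii)} The value $V^{\SB}$ is attained by the contract
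\[
\xi_{\SB}:=L_0-\kappa TX_0-\int_0^TH(z_{\SB},\gamma_{\SB})(t)\,\drm t
+\int_0^T\pi^{\rm E}_{\SB}(t)(X_0-X_t)\,\drm t-\frac12\int_0^T\pi^{\rm V}_{\SB}(t)\,\drm\langle X\rangle_t,
\]
whose prices of energy and of volatility are
\[
\pi^{\rm E}_{\SB}(t):=\kappa+z_{\SB}'(t)\quad\text{for a.e. }t,\qquad \pi^{\rm V}_{\SB}(t):=h+p\big(z_{\SB}(t)-k_t\big)^2 .
\]

\noindent
{\rm(iv)} We have $V_{\rm A}(\xi_{\SB})=R_0$. Up to null sets, the consumer has a unique optimal response $\PP^{\SB}$ to $\xi_{\SB}$. His effort is $\big(\widehat a(z_{\SB}),\widehat b(\gamma_{\SB})\big)$, so that
\[
\drm X_t=-\widehat a\big(z_{\SB}(t)\big)\cdot\one\,\drm t+\widehat\sigma\big(\gamma_{\SB}(t)\big)\cdot\drm W_t .
\]
\end{Proposition}

\begin{proof} See Appendix~\ref{app:sb}. \end{proof}

As in \cite{APT}, everything is explicit in off--peak periods.

\begin{Corollary}
If $\delta\ge0$, then $z_{\SB}=\bar z$, $\gamma_{\SB}=-h-\rho k^2$, $V^{\SB}=V^{\FB}$, and
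\[
\pi^{\rm E}_{\SB}=\frac{r\kappa+p\theta}{r+p},\qquad \pi^{\rm V}_{\SB}(t)=h+\frac{\rho r}{r+p}\,k_t^2 .
\]
\end{Corollary}

\begin{proof}
Both terms of $\Phi_t$ are minimal at $\bar z_t\ge0$. Substitute this value, and use $\Hm(k_t)=0$.
\end{proof}

\subsection{Comparisons}

We first compare the statements. In the arXiv text of \cite{APT}, the function \eqref{eq:Phi} is printed with $\Hm$ in place of $\Hv$. This is a misprint, as the proof given there shows. It is also written with $z^-$ in place of $\widehat u(z)=z^-\wedge A_{\max}$, which presumes that $A_{\max}$ is large. If $A_{\max}\ge\delta^-T$, removing the truncation can only increase $\Phi_t$, and leaves it unchanged at $z_{\SB}(t)$ by (ii). The minimum and the minimiser are then the same, and we recover the formulas of \cite{APT}. For small $A_{\max}$ the truncation is needed: if $\delta<0$ and $A_{\max}<|\bar z_t|$, formula \eqref{eq:zsb} below gives $z_{\SB}(t)=\bar z_t$, and $m_{\SB}(t)$ depends on $A_{\max}$.

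We now compare the proofs. To exclude better contracts, the route of \cite{APT,CPT18} solves a 2BSDE with an arbitrary terminal condition, and encodes its non--decreasing part by a payment rate on the quadratic variation. The route of \cite{CH} solves a BSDE for each contract and each prescribed quadratic variation. Both arrive at a control problem with unbounded payment rates, which remains to be solved. Here all of this is replaced by Lemma~\ref{lem:insurance} and the pointwise computation in Step~1 of Appendix~\ref{app:sb}. We never construct the continuation value or the payment rates of a competing contract. The only property of the response that we use, besides participation, is that the consumer does not gain from slightly scaling down $\alpha$.

\section{Conclusion}\label{sec:conclusion}

In the demand response model of \cite{APT}, with exponential utilities and linear energy value and cost, the first--best and second--best values come from the same inequality. For the first, H\"older's inequality is applied to the gains of the two parties. For the second, it is applied after the consumer has bought an insurance which his own effort shows to be acceptable to him. The contract cancels in both cases, which is why its dependence on the path never has to be analysed.

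\appendix
\section{Technical proofs}\label{app}

\subsection{Certainty equivalents}

Fix a response, and write $\E$ for its expectation. Integrals without limits are over $[0,T]$. All integrands are progressively measurable.\footnote{Stochastic integrals are taken in the augmented filtration. When a process built from them enters an effort, we replace it by an $\F$--progressively measurable process with the same bounds, equal to it $\drm t\otimes\drm\PP^\nu$--almost everywhere.} Since $\Sigma$ is bounded, Novikov's criterion gives, for every bounded $\phi$,
\begin{equation}\label{eq:nov}
\E[\mathcal E(\phi)]=1,\qquad\text{where }\ \mathcal E(\phi):=\exp\Big(\int\phi\,\drm M-\frac12\int\phi^2\Sigma\,\drm t\Big).
\end{equation}
By Girsanov's theorem, under the probability with density $\mathcal E(\phi)$ the process $M-\int_0^\cdot\phi\Sigma\,\drm t$ is a martingale with the same quadratic variation as $M$. See \cite[Chapter~VIII]{RY} for both facts.

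For $n>0$, let $\CE_n(Y):=-\frac1n\log\E[\mathrm e^{-nY}]$. The participation constraint reads $\CE_r(\GA)\ge L_0$, and $\JP=U(\CE_p(\GP))$. As $\rho/r+\rho/p=1$, H\"older's inequality says that
\begin{equation}\label{eq:holder}
\CE_r(Y)+\CE_p(Y')\le\CE_\rho(Y+Y')
\end{equation}
whenever the terms on the left are finite, with equality if and only if $rY-pY'$ is almost surely constant.

Let now $Y=y+\int\phi\,\drm M+\int\chi\,\drm t$, with $y\in\R$ and $\phi,\chi$ bounded. By \eqref{eq:nov}, $Y$ has exponential moments of all orders, with bounds that depend on $y$, $\|\phi\|_\infty$ and $\|\chi\|_\infty$ but not on the response. We call $\chi-\frac n2\phi^2\Sigma$ the \emph{$n$--adjusted drift} of $Y$.

\begin{Lemma}\label{lem:ce}
If the $n$--adjusted drift of $Y$ is at most a bounded deterministic function $w$, then $\CE_n(Y)\le y+\int w\,\drm t$. Equality holds if and only if the adjusted drift equals $w$ almost everywhere.
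\end{Lemma}

\begin{proof}
Write $\mathrm e^{-nY}=\mathcal E(-n\phi)\exp\big(-ny-n\int(\chi-\frac n2\phi^2\Sigma)\,\drm t\big)$ and use \eqref{eq:nov}.
\end{proof}

Finally, $\int X_t\,\drm t=TX_0+\int(T-t)\,\drm X_t$ is of the above form. This has two consequences for any contract. First, by \eqref{eq:int} and H\"older's inequality, $\mathrm e^{-r\GA}$ and $\mathrm e^{-p\GP}$ belong to $L^{m'}$ for some $m'>1$. Second, the total gain is
\begin{equation}\label{eq:total}
\GA+\GP=\delta TX_0+\int k\,\drm M-\int\Big(\bar\mu ku+c(\nu)+\frac h2\Sigma\Big)\drm t .
\end{equation}

\subsection{Proof of Proposition \ref{prop:fb} \textmd{(First--best contract)}}\label{app:fb}

This is the argument of \cite{MR}. The $\rho$--adjusted drift of \eqref{eq:total} is $-\bar\mu ku-c(\nu)-\frac12(h+\rho k^2)\Sigma$. It is at most $m_{\FB}$, with equality for $\nu=\nu_{\FB}$. Under the participation constraint, \eqref{eq:holder} and Lemma~\ref{lem:ce} therefore give
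\[
L_0+\CE_p(\GP)\le\CE_\rho(\GA+\GP)\le\delta TX_0+\int m_{\FB}\,\drm t .
\]
The payment $\xi_{\FB}$ satisfies \eqref{eq:int} by the moment bound above. With this contract and the deterministic effort $\nu_{\FB}$, the variable $r\GA-p\GP$ is constant and $\CE_r(\GA)=L_0$, so both inequalities are equalities. \qed

\subsection{Proof of Proposition \ref{prop:sb} \textmd{(Second--best contract)}}\label{app:sb}

Under a linear contract, an interior effort $u$ is induced by the exposure $-u\,\drm M$. Receiving $\psi\,\drm M$ in addition would lower the consumer's risk premium by $\frac r2\big(u^2-(u-\psi)^2\big)\Sigma\,\drm t$. The next lemma says that he would pay this much for $\psi\,\drm M$ under any contract.

\begin{Lemma}[Insurance inequality]\label{lem:insurance}
Let $\xi\in\Cc$ and $\PP^\nu\in\Pc^\star(\xi)$. Let $\psi$ be a process with $0\le\psi\le Cu$ for some constant $C$, and put
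\[
I:=\int_0^\cdot\psi\,\drm M-\frac r2\int_0^\cdot\big(2u\psi-\psi^2\big)\Sigma\,\drm t .
\]
Then $\CE_r(\GA+I_T)\ge\CE_r(\GA)$.
\end{Lemma}

\begin{proof}
Let $\widetilde M:=M-r\int_0^\cdot u\Sigma\,\drm t$, and let $\eta\ge0$ be a bounded process. For small $s>0$, the reduced effort $\alpha^s:=(1-s\eta\Sigma/\bar\mu)\alpha$ takes values in $A$. It raises the drift of $X$ by $s\eta u\Sigma$. By Girsanov's theorem, $(\alpha^s,\beta)$ and the probability with density $\mathcal E(s\eta u)$ form a response. Since $c_1$ is quadratic, \eqref{eq:CS} shows that the saving in cost satisfies
\[
c_1(\alpha)-c_1(\alpha^s)\ge s\eta u^2\Sigma-O(s^2),
\]
uniformly in $(t,\omega)$. The new response is no better for the consumer than $\PP^\nu$. Hence, for some constant $K$,
\[
\E\big[\mathrm e^{-r\GA}\big]
\le\E\Big[\mathcal E(s\eta u)\,\mathrm e^{-r\GA-r\int(c_1(\alpha)-c_1(\alpha^s))\drm t}\Big]
\le\E\Big[\mathrm e^{-r\GA}\exp\Big(s\int\eta u\,\drm\widetilde M+Ks^2\Big)\Big].
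\]
The outer terms agree at $s=0$. We may differentiate there by dominated convergence, because $\mathrm e^{-r\GA}\in L^{m'}$ and $\int\eta u\,\drm\widetilde M$ has all exponential moments. This gives the first--order condition
\begin{equation}\label{eq:foc}
\E\Big[\mathrm e^{-r\GA}\int\eta u\,\drm\widetilde M\Big]\ge0 .
\end{equation}

By It\^o's formula, $D:=\mathrm e^{-rI}$ satisfies $\drm D=-rD\psi\,\drm\widetilde M$. Let $\tau_n:=\inf\{t:D_t\ge n\}\wedge T$, and take $\eta:=rD(\psi/u)\one_{[0,\tau_n]}$, with $0/0:=0$. This process is non--negative and bounded, and $\int\eta u\,\drm\widetilde M=1-D_{\tau_n}$. So \eqref{eq:foc} reads $\E[\mathrm e^{-r\GA}D_{\tau_n}]\le\E[\mathrm e^{-r\GA}]$. Fatou's lemma gives the same inequality for $D_T$, which is the claim.
\end{proof}

The second lemma is deterministic.

\begin{Lemma}\label{lem:min}
Assertion {\rm(ii)} of Proposition~\ref{prop:sb} holds. In particular $z_{\SB}(T)=0$, and $m_{\SB}$ is continuous.
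\end{Lemma}

\begin{proof}
By \eqref{eq:q}, the second term of $\Phi_t(z)$ is strictly increasing in $|z-\bar z_t|$. If $\delta\ge0$, the first term is also minimal at $\bar z_t$, so $z_{\SB}=\bar z$.

Let $\delta<0$. For $z>\bar z_t$ we have $\widehat u(z)\le\widehat u(\bar z_t)\le-k_t$, and therefore $\Phi_t(z)>\Phi_t(\bar z_t)$. On $(-\infty,\bar z_t]$, the function $\Phi_t$ is strictly decreasing to the left of $-A_{\max}$, and to the right of $-A_{\max}$ its derivative is $2\Psi_t$, where
\[
\Psi_t(z):=\bar\mu(z-k_t)+(r+p)\sum_{j=1}^d\sigma_j^2\,(z-\bar z_t)\,\widehat b_j\big(-q_t(z)\big),\qquad z\in\R .
\]
With $x:=z-\bar z_t$, the product $x\,\widehat b_j(-q_t(z))$ is the median of
\[
\varepsilon x,\qquad x,\qquad x\big/\sqrt{\lambda_j\big(h+\rho k_t^2+(r+p)x^2\big)},
\]
and all three increase with $x$. So $\Psi_t$ increases with slope at least $\bar\mu$. As $\Psi_t(k_t)\le0\le\Psi_t(\bar z_t)$, it has a unique zero $\zeta_t$, which lies in $[k_t,\bar z_t]$. The unique minimiser of $\Phi_t$ is then
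\begin{equation}\label{eq:zsb}
z_{\SB}(t)=\bar z_t\wedge\big(\zeta_t\vee(-A_{\max})\big).
\end{equation}
Since $\Psi$ is locally Lipschitz in $(t,z)$, we have $\bar\mu|\zeta_t-\zeta_s|\le|\Psi_t(\zeta_s)-\Psi_s(\zeta_s)|\le C|t-s|$ for some constant $C$. Thus $\zeta$ and $z_{\SB}$ are Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sb}]
By \eqref{eq:CS} and the definition of $\Hv$, for every effort and every $z\in\R$,
\begin{equation}\label{eq:point}
-\bar\mu ku-c(\nu)-\tfrac12q(z)\Sigma\ \le\ \tfrac12\bar\mu k^2-\tfrac12\bar\mu(u+k)^2+\Hv\big(-q(z)\big),
\end{equation}
with equality if and only if $\alpha=\mu u$ and $\beta=\widehat b(-q(z))$. Here and below we omit the time index.

\medskip\noindent
\emph{Step 1: the upper bound.} Let $\xi\in\Cc$ satisfy $V_{\rm A}(\xi)\ge R_0$, and let $\PP^\nu\in\Pc^\star(\xi)$. Define the bounded processes
\[
z:=\begin{cases}\bar z\wedge(-u)&\text{where }k<0,\\ \bar z&\text{where }k\ge0,\end{cases}
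\qquad\qquad \psi:=\frac{r+p}r\,(\bar z-z).
\]
Then $0\le\psi\le\frac{r+p}ru$, and $u=-z$ wherever $\psi\ne0$. Participation, Lemma~\ref{lem:insurance} and \eqref{eq:holder} give
\begin{equation}\label{eq:chain}
L_0+\CE_p(\GP)\le\CE_r(\GA+I_T)+\CE_p(\GP)\le\CE_\rho(\GA+\GP+I_T).
\end{equation}
By \eqref{eq:total}, the $\rho$--adjusted drift of $\GA+\GP+I_T$ is
\begin{equation}\label{eq:drift}
-\bar\mu ku-c(\nu)-\tfrac12\big[h+r(2u\psi-\psi^2)+\rho(k+\psi)^2\big]\Sigma .
\end{equation}
We have $u\psi=-z\psi$, $z+\psi=\frac pr(k-z)$ and $k+\psi=\frac{r+p}r(k-z)$. So the square bracket equals
\[
h+rz^2-r(z+\psi)^2+\rho(k+\psi)^2=h+rz^2+\Big(\frac{p(r+p)}r-\frac{p^2}r\Big)(k-z)^2=q(z),
\]
and \eqref{eq:drift} is the left side of \eqref{eq:point}.

Next, $\widehat u(z)$ lies between $u$ and $-k$. Indeed, where $k\ge0$ we have $-k\le0=\widehat u(z)\le u$. Where $k<0$, either $z=-u$ and $\widehat u(z)=u$, or $z=\bar z<-u$ and $u\le\widehat u(z)\le-k$. Hence $(u+k)^2\ge(\widehat u(z)+k)^2$, and the right side of \eqref{eq:point} is at most $\frac12\bar\mu k^2-\frac12\Phi(z)\le m_{\SB}$. Lemma~\ref{lem:ce} and \eqref{eq:chain} now yield
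\[
\CE_p(\GP)\le\delta TX_0+\int m_{\SB}\,\drm t-L_0=v(0,X_0)-L_0 .
\]

\noindent
\emph{Step 2: the bound is attained.} Write now $z:=z_{\SB}$ and $\gamma:=\gamma_{\SB}$. By Lemma~\ref{lem:min} and integration by parts, $\int z'(t)(X_0-X_t)\,\drm t=\int z\,\drm X$. Also $\pi^{\rm V}_{\SB}=-(\gamma+rz^2)$. Under every response, therefore,
\begin{equation}\label{eq:xi}
\xi_{\SB}=L_0+\int z\,\drm X+\frac12\int(\gamma+rz^2)\,\drm\langle X\rangle-\int\big(H(z,\gamma)+f(X)\big)\drm t .
\end{equation}
This is of the form $y+\int\phi\,\drm M+\int\chi\,\drm t$, with bounds independent of the response, so $\xi_{\SB}\in\Cc$. The consumer's gain is
\[
\GA=L_0+\int z\,\drm M+\int\Big(\frac r2z^2\Sigma+\Big[-z\,\alpha\cdot\one+\frac\gamma2\Sigma-c(\nu)-H(z,\gamma)\Big]\Big)\drm t .
\]
Its $r$--adjusted drift is the square bracket. By the definition of $H$ this is non--positive, and it vanishes exactly when $\nu=(\widehat a(z),\widehat b(\gamma))$. For this deterministic effort, \eqref{eq:M} has exactly one solution, the law under which $M$ is a Gaussian martingale with the prescribed variance. Lemma~\ref{lem:ce} thus proves (iv).

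Under this response, subtracting $\GA$ from \eqref{eq:total} gives
\[
\GP=\delta TX_0-L_0+\int(k-z)\,\drm M-\int\Big(\bar\mu ku+c(\nu)+\frac12(h+rz^2)\Sigma\Big)\drm t .
\]
The $p$--adjusted drift of $\GP$ is the left side of \eqref{eq:point}. Equality holds in \eqref{eq:point} and $u=\widehat u(z)$, so this drift is $\frac12\bar\mu k^2-\frac12\Phi(z)=m_{\SB}$. By Lemma~\ref{lem:ce}, $\CE_p(\GP)=v(0,X_0)-L_0$. Together with Step~1, this proves (i) and (iii).
\end{proof}

\begin{Remark}[Uniqueness]
If a pair $(\xi,\PP^\nu)$ attains $V^{\SB}$, all the inequalities of Step~1 are equalities. This forces $z=z_{\SB}$, $u=\widehat u(z)$, $\alpha=\mu u$ and $\beta=\widehat b(\gamma_{\SB})$ almost everywhere. So the response is $\PP^{\SB}$, and $I$ is the same for $\xi$ as for $\xi_{\SB}$. Equality in \eqref{eq:holder} makes $r(\GA+I_T)-p\GP$ constant for both contracts. Hence $\xi-\xi_{\SB}$ is constant, and the constant is zero because the producer's utilities agree. The optimal contract is therefore unique up to $\PP^{\SB}$--null sets.
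\end{Remark}

\begin{Remark}[Non--linear energy value and cost]
The upper bound extends to continuous $f,g$ of linear growth when the HJB equation has a classical supersolution with bounded space derivatives. Write $\mathfrak m(k,h)$ for the right side of \eqref{eq:m}, as a function of $(k_t,h)\in\R^2$. Suppose that $v\in C^{1,2}([0,T]\times\R)$ has bounded $v_x$ and $v_{xx}$, and satisfies
\[
-\partial_tv\ge f-g+\mathfrak m(v_x,h-v_{xx}),\qquad v(T,\cdot)=0 .
\]
Put $k_t:=v_x(t,X_t)$ and $h_t:=h-v_{xx}(t,X_t)$. It\^o's formula replaces \eqref{eq:total} by
\[
\GA+\GP\le v(0,X_0)+\int k_t\,\drm M_t-\int\Big(\mathfrak m(k_t,h_t)+\bar\mu k_tu_t+c(\nu_t)+\frac{h_t}2\Sigma_t\Big)\drm t .
\]
Lemma~\ref{lem:insurance} uses $f$ only through the integrability of $\mathrm e^{-r\GA}$, which linear growth preserves, and the drift computation of Step~1 is pointwise. After adding $I_T$, the right side therefore has non--positive $\rho$--adjusted drift, and $V^{\SB}\le U(v(0,X_0)-L_0)$.
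\end{Remark}

\end{document}
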